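\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{The Most Probable Weighted Voting Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which weighted voting game, up to a relabeling of its $n$ players, is the most likely to arise when the quota is $q>1/2$ and the weights are uniformly distributed on the probability simplex. Assuming that $n(1-q)\to\infty$, we prove that the largest probability equals $e^{o(n)}\max\{1-q,\ e/(4n(1-q))\}^{n}$, and we find a sharp transition at $1-q\sim\sqrt{e}/(2\sqrt{n})$. For lower quotas and large $n$, every most probable game is an oligarchy, whose size we determine for each fixed quota. For higher quotas, oligarchies are exponentially less likely than the most probable game, and conditionally on that game the rescaled weights have limiting density $4xe^{-2x}$ instead of $e^{-x}$. The upper bounds rest on a weighted form of the continuous postage stamp problem.
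\end{abstract}
\end{frontmatter}

\section{Introduction}

In a \emph{weighted voting game}, $n$ players hold weights that form a vector $\mathbf{w}$ in the probability simplex $\Delta_n$, and a coalition wins if its weight reaches a \emph{quota} $q\in(\frac12,1)$. It will be convenient to work with
\[
\delta:=1-q,
\]
the largest weight that a winning coalition can do without. Following \citet{Boratyn}, we speak of a \emph{random weighted voting game} when the weight vector is a random variable $\mathbf{W}\sim\operatorname{Unif}(\Delta_n)$. Two games belong to the same \emph{class} if their winning coalitions agree once the players are numbered in order of weight.

\citet{Boratyn} express average voting power through the probabilities of the classes, show that those probabilities are splines in $q$, and compute them for $n=3$. Their table has a notable feature. At every quota the largest probability is attained by an \emph{oligarchy}, i.e., a game in which a coalition wins exactly when it contains a certain set of players. This leads to our question: which class is the most probable when there are many players?

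The question is of interest for two reasons. First, someone who fixes a quota before the weights are known thereby chooses a probability distribution on decision rules, and its mode is a basic feature that averages of power indices do not reveal. Second, the coalitions cut the ordered simplex into polytopes, and we are asking for the piece of largest volume. Enumerating the pieces is feasible only for very small $n$.

We study the whole range $\delta n\to\infty$. We obtain the exact exponential rate of the largest probability, and we show that for large $n$ the pattern seen for three players persists until $\delta\sqrt n$ falls to $\sqrt e/2\approx0.824$, and fails beyond that point (Theorem~\ref{thm:main}). For every fixed quota we identify the unique most probable class (Corollary~\ref{cor:fixed}). Beyond the transition we do not identify a single class, but we find the limiting distribution of weights in every class that attains the optimal rate (Theorem~\ref{thm:profile}).

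\subsection{Related work}

The polytopes of weights representing a given game are studied by \citet{MasonParsley} and by \citet{Kurz}, who bounds their $\ell_1$--diameter by $4\max_iw_i/\min(q,1-q)$ and shows that this order is optimal. A class consists of up to $n!$ polytopes, and it is the competition between their number and their size that decides our problem.

The closest results known to us concern simple majority. The optimal rule for a committee of independent experts is a weighted majority rule \citep{NitzanParoush}, and \citet{BerendHarmse}, \citet{Sapir}, and \citet{BerendSapir} compare the probabilities that particular rules are optimal when competences are random. These rules include dictatorship (the expert rule), simple majority, and some families in between. Exponentially distributed log-odds correspond to our model at $q=1/2$. We let the quota vary and bound all classes at once. Other work on random weights concerns the probability of dummy players \citep{Barthelemy} and expected Shapley--Shubik indices \citep{Filmus}. We know of no earlier determination of the most probable class under a qualified majority for large $n$.

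Our methods come from additive combinatorics. \citet{Lueker} proves that subset sums of independent random numbers are very dense with high probability, whereas we need the sharp exponential cost of a gap. A theorem of Bleichenbacher states that if $1$ is not a sum of elements of an open set $E\subset(0,t)$, $t\le1$, then $\int_Edx/x\le t$; see \citet{LenstraPomerance} for the proof, and \citet{Lev} and \citet{MatomakiShao} for related results. We need a version for the measure $e^{-x}dx$. Its proof borrows the duality argument of Bleichenbacher and of Lenstra and Pomerance, and adds a second exchange step. Our use of translations that barely enlarge a set of subset sums goes back to \citet{ErdosHeilbronn}.

\section{Probabilities of Classes of Games}

\subsection{Definitions}

\begin{notation}
For $\mathbf{x}\in\RR_+^N$ we write $x(S):=\sum_{i\in S}x_i$, and $x_k^{\downarrow}$ is the coordinate of rank $k$, i.e., the $k$--th largest one. Lebesgue measure on the line is denoted by $|\cdot|$, and $c$ stands for positive constants that may change from line to line. Null sets, such as ties, are ignored.
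\end{notation}

\begin{definition}
The type of $\mathbf{x}\in\RR_+^N$ at threshold $t$ is
\[
\mathcal{K}(\mathbf{x},t):=\Big\{S\subset\{1,\dots,N\}:\sum_{k\in S}x_k^{\downarrow}\le t\Big\}.
\]
A cell with threshold $t$ is the set of all vectors in $\RR_+^N$ of a given type.
\end{definition}

A coalition wins if and only if its complement weighs at most $\delta$. We therefore identify a class $\chi$ with the event that $\mathcal{K}(\mathbf{W},\delta)$ takes a given value, and put
\[
p_n(\delta):=\max_{\chi}\Pr(\chi).
\]
This makes sense for every $\delta\in(0,1)$, and taking complements gives $p_n(\delta)=p_n(1-\delta)$.

\begin{remark}\label{rem:hered}
Cells are hereditary, a fact that we use repeatedly. Let $\mathbf{x}$ range over a cell with threshold $t$, let $I$ and $S$ be disjoint sets of ranks, and fix the values $x_k^{\downarrow}$ for $k\in S$. Then the coordinates with ranks in $I$ lie in a single cell with threshold $t-\sum_{k\in S}x_k^{\downarrow}$.
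\end{remark}

\subsection{Oligarchies}

Let $O_m$ be the probability of the class of oligarchies with $m$ members, and let $O^*:=\max_mO_m$. Denote by $V_m(a,b)$ the volume of the set of points of $[0,b]^{n-1}$ with fewer than $m$ coordinates exceeding $a$. This function is nondecreasing in both variables and homogeneous of degree $n-1$. It equals $0$ for $b\le0$ and $b^{n-1}$ for $0\le b\le a$, while
\begin{equation}\label{eq:V}
V_m(a,b)=\sum_{j=0}^{m-1}\binom{n-1}{j}(b-a)^ja^{n-1-j}\qquad\text{for }b\ge a.
\end{equation}

\begin{proposition}\label{prop:olig}
The probability that each of $m$ given players weighs more than $u$, and the others together weigh at most $a$, is $V_m(a,1-mu)$. In particular,
\[
O_m=\binom nmV_m(\delta,1-m\delta).
\]
\end{proposition}

\begin{proof}
Subtracting $u$ from the $m$ weights leaves a simplex of total weight $b=1-mu$ and, if $b\ge0$, of relative volume $b^{n-1}$. A uniform point of it is given by the spacings of $n-1$ independent uniform points of $[0,b]$. The first $n-m$ spacings sum to at most $a$ if and only if fewer than $m$ of the points exceed $a$. A set of players forms an oligarchy exactly when these conditions hold with $u=a=\delta$.
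\end{proof}

Note that $O_1=n\delta^{n-1}$, that $O_m\le\binom nm\binom{n-1}{m-1}\delta^{n-m}$, and that $O_m=0$ for $m\ge1/\delta$. Hence, if $\delta n\to\infty$,
\begin{equation}\label{eq:Ostar}
\delta^n\le O^*\le e^{o(n)}\delta^{\,n-1/\delta}.
\end{equation}

\subsection{The most probable class}

Our main result is the following theorem, whose proof is completed in Sec.~\ref{sec:compare}.

\begin{theorem}\label{thm:main}
Let $q=q_n\in(\frac12,1)$, and suppose that $\delta=1-q$ satisfies $\delta n\to\infty$.
\begin{enumerate}
\item[(i)] The largest probability of a class is
\[
p_n(\delta)=e^{o(n)}\max\Big\{\delta,\ \frac{e}{4\delta n}\Big\}^{n}.
\]
\item[(ii)] If $\liminf\delta\sqrt n>\sqrt e/2$, then the largest probability of a class that is not an oligarchy is $o(O^*)$. In particular, for large $n$ every most probable class is an oligarchy.
\item[(iii)] If $\limsup\delta\sqrt n<\sqrt e/2$, then $O^*\le e^{-cn}p_n(\delta)$ for some $c>0$ and all large $n$.
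\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fixed}
Fix $q\in(\frac12,1)$. For all sufficiently large $n$ the most probable class is unique. It is the dictatorship if $q<\frac23$, the oligarchy of two players if $\frac23\le q\le\frac34$, and the oligarchy of $m\ge3$ players if $\frac m{m+1}<q\le\frac{m+1}{m+2}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(ii) it suffices to compare the numbers $O_m$. If $(m+1)\delta<1$, then by (\ref{eq:V})
\[
O_m\sim\frac{n^{2m-1}}{m!\,(m-1)!}\,\big(1-(m+1)\delta\big)^{m-1}\delta^{n-m},
\]
so the largest such $m$ beats the smaller ones. If $(m+1)\delta>1$, then $O_m/\delta^n\to0$. If $(m+1)\delta=1$, then $m\ge2$ and $O_m=\binom nm\delta^{n-1}$. In this case $O_m/O_{m-1}$ tends to $\infty$ for $m=2$, to $1/3$ for $m=3$, and to $0$ for $m\ge4$.
\end{proof}

Without conditioning, the empirical distribution of $nW_1,\dots,nW_n$ tends to the law with density $e^{-x}$. Beyond the transition, the most probable game has a different profile.

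\begin{theorem}\label{thm:profile}
Let $\delta n\to\infty$ and $\limsup\delta\sqrt n<\sqrt e/2$, and let $\chi_n$ be classes with $\Pr(\chi_n)\ge e^{-o(n)}p_n(\delta)$. Conditionally on $\chi_n$, the empirical distribution of $nW_1,\dots,nW_n$ converges weakly, in probability, to the law with density $4xe^{-2x}$ on $\RR_+$.
\end{theorem}

\begin{remark}
In an oligarchy each player either has a veto or is a dummy. In the classes $\chi_n$ only $o(n)$ players are of these two kinds. Indeed, fewer than $1/\delta$ players have a veto, while the dummies together weigh at most $\delta\to0$ and the limiting law has no atom at zero.
\end{remark}

\section{Games with Integer Weights}

The rivals of the oligarchies are games with bounded integer weights. Using more weight levels makes each polytope smaller, but increases the number of ways of assigning the levels to the players.

\begin{proposition}\label{prop:lower}
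If $\delta\to0$ and $\delta n\to\infty$, then $p_n(\delta)\ge e^{-o(n)}\big(e/(4\delta n)\big)^n$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and a positive probability vector $(\pi_1,\dots,\pi_\ell)$, $\ell\ge2$, with mean $\mu:=\sum_aa\pi_a$. Choose $a_1,\dots,a_n\in\{1,\dots,\ell\}$ so that each value $a$ has frequency $\pi_a+o(1)$, and so that $A:=\sum_ia_i$ satisfies $|\delta A-T-\frac12|\le\delta$ for an integer $T$. The latter can be arranged by changing at most $\lceil1/\delta\rceil=o(n)$ entries from $1$ to $2$. Then $A\sim\mu n$ and $T\sim\mu\delta n\to\infty$.

Write $W_i=X_i/\sum_jX_j$ with independent $X_i\sim\operatorname{Exp}(1)$, and consider the box
\[
X_i=\frac{na_i}{A}(1+\zeta_i),\qquad|\zeta_i|\le\frac{1-\eps}{2T},\qquad i=1,\dots,n.
\]
Its probability is $e^{-n+o(n)}\prod_i\big((1-\eps)a_i/(\mu^2\delta n)\big)$. Conditionally on the box, the $\zeta_i$ are independent, with means and variances $O(T^{-2})$. By Chebyshev's inequality, $\sum_jX_j=n(1+o(1/T))$ with conditional probability tending to one, and then
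\[
\Big|\frac{AW_i}{a_i}-1\Big|\le\frac{1-\eps/2}{2T}\qquad\text{for all }i.
\]
In that case $a(S)\le T$ implies $AW(S)\le T+\frac12-\frac\eps4<\delta A$, and $a(S)\ge T+1$ implies $AW(S)\ge T+\frac12+\frac\eps4-o(1)>\delta A$. Thus the game is determined by $(a_i)$ and $T$.

For large $n$, distinct rearrangements of $(a_i)$ give disjoint boxes, and they all give the same class. There are $e^{o(n)}\prod_a\pi_a^{-n\pi_a}$ of them. Letting $\eps\to0$, we obtain
\begin{equation}\label{eq:var}
\liminf_{n\to\infty}\ \delta n\;p_n(\delta)^{1/n}\ge\frac1{e\mu^2}\prod_a\Big(\frac a{\pi_a}\Big)^{\pi_a}.
\end{equation}
By truncation, (\ref{eq:var}) also holds for $\pi_a=az^{a-1}(1-z)^2$, $a\ge1$, where $0<z<1$. Here $\mu=(1+z)/(1-z)$, and the right-hand side equals $e^{-1}z^{-2z/(1-z)}(1+z)^{-2}$, which tends to $e/4$ as $z\to1$.
\end{proof}

\section{Upper Bounds for All Classes}

\subsection{The measure of a cell}

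To prove Theorems \ref{thm:main} and \ref{thm:profile} together, we carry along a test function. Fix a Lipschitz function $\psi:\RR_+\to[0,1]$ and a number $\theta\in[0,\frac1{10}]$, and put
\[
\varphi(x):=e^{-x}\big(1+\theta\psi(x)\big),\qquad f(x):=x\varphi(x),\qquad\bar\psi:=\int_0^\infty\psi(x)\,xe^{-x}dx.
\]
Only $\theta=0$ is needed for Theorem~\ref{thm:main}. Let $M$ be the supremum of $u\sum_jf(t_j)$ over all $u>0$ and all finite sequences with $t_1\ge u$ and $t_{j+1}-t_j\ge u$.

\begin{lemma}\label{lem:M}
We have $1\le\int_0^\infty f\le M\le1+\theta\bar\psi+O(\theta^2)$, where the implied constant depends only on $\psi$. In particular, $M=1$ if $\theta=0$.
\end{lemma}

\begin{proof}
The lower bound follows from Riemann sums. For the upper bound, consider first the unimodal function $f_0(x)=xe^{-x}$. Sliding the points towards $\max(1,u)$ until consecutive ones are at distance $u$ does not decrease $\sum_jf_0(t_j)$. For an infinite progression with first term $t\ge u$,
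\[
u\sum_{j\ge0}f_0(t+ju)=\frac{ue^{-t}}{1-e^{-u}}\Big(t+\frac u{e^u-1}\Big),
\]
and this decreases in $t\ge u$, since $u+u/(e^u-1)>1$. Hence, with $v:=\min(u,1)$,
\[
u\sum_jf_0(t_j)\le\Big(\frac{u/2}{\sinh(u/2)}\Big)^2\le1-cv^2.
\]
The function $f_0\psi$ has bounded variation and the intervals $(t_j-u,t_j)$ are disjoint, so $u\sum_j(f_0\psi)(t_j)\le\min\{1,\bar\psi+O(u)\}\le\bar\psi+O(v)$. Finally, $O(\theta v)-cv^2\le O(\theta^2)$.
\end{proof}

From now on $\gamma:=1/20$. The central estimate is the following theorem, proved in the Appendix.

\begin{theorem}\label{thm:cell}
For every $\eps>0$ there is $R_0$ such that the following holds for all large $n$. Let $N\le n$, let $R_0\le R\le n$, put $\xi:=Rn^{\gamma-1}$, and let $\mathcal{C}\subset\RR_+^N$ be a cell with threshold $R$. Then
\begin{equation}\label{eq:cell}
\int_{\mathcal{C}\cap[\xi,\infty)^N}\prod_{i=1}^N\varphi(x_i)\,d\mathbf{x}\le e^{\eps n}\Big(\frac MR\Big)^N.
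\end{equation}
If $R\le2n^{1/3}$, the same bound holds for the integral over the whole of $\mathcal{C}$.
\end{theorem}

\subsection{Light and heavy players}

Call a player \emph{light} if their weight is at most $\delta/2$, and \emph{heavy} otherwise. Let $L$ be the total weight of the light players, and put $\Psi:=\prod_{i=1}^n(1+\theta\psi(2nW_i))$. An oligarchy has $L\le\delta$. We first bound the contribution of substantially larger values of $L$.

\begin{proposition}\label{prop:bulk}
For every $\eps>0$ there is $r_0$ such that, for all large $n$ and every class $\chi$,
\begin{align}
\EE(\Psi;\ \chi)&\le e^{\eps n}\Big(\frac{eM}{4\delta n}\Big)^n&&\text{if }\ \frac{r_0}n\le\delta\le n^{-2/3},\label{eq:bulkA}\\
\EE\big(\Psi;\ \chi,\ L\ge\tfrac32\delta\big)&\le e^{\eps n}\max\Big\{\frac{eM}{4\delta n},\ 0.9\,\delta\Big\}^n&&\text{if }\ n^{-2/3}\le\delta\le\frac12.\label{eq:bulkB}
\end{align}
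\end{proposition}

\begin{proof}
It suffices to obtain $O(\eps)$ in place of $\eps$. Discard the largest player. The other weights lie in a cell $\mathcal{C}\subset\RR_+^{n-1}$ with threshold $\delta$ and sum to at most $1$. Since there are $n$ choices of the discarded player and the density is $(n-1)!$,
\begin{align}
\EE(\Psi;\chi)&\le2\,n!\int_{\mathcal{C}\cap\{\sum w_i\le1\}}\prod_{i<n}\big(1+\theta\psi(2nw_i)\big)\,d\mathbf{w}\label{eq:drop}\\
&\le2\,n!\,e^{2n}\int_{\mathcal{C}}\prod_{i<n}\varphi(2nw_i)\,d\mathbf{w}.\label{eq:tilt}
\end{align}
For $\delta\le n^{-2/3}$, Theorem~\ref{thm:cell} with $\mathbf{x}=2n\mathbf{w}$ and $R=2\delta n$ bounds the last integral by $e^{\eps n}(M/(4\delta n^2))^{n-1}$. Stirling's formula gives (\ref{eq:bulkA}).

Now let $\delta\ge n^{-2/3}$. If $L\ge\frac32\delta$, the retained light players also weigh at least $\frac32\delta$: either the discarded player is heavy, or they weigh at least $1-\delta/2$. We restrict the integrals accordingly. Put
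\[
\tau:=\delta n^{\gamma-1},\qquad\sigma:=n^{1/3}\tau.
\]
Call a retained player \emph{tiny} if their weight is below $\tau$, and \emph{ordinary} otherwise. Let $N$ be the number of tiny players and $s$ their total weight. Among the numbers $\delta-w(S)$, where $S$ is a set of ordinary players, let $t$ be the least one that is at least $\sigma$. Note that $t$ depends only on the ordinary weights. In the first two cases below we fix the set of tiny players and the ordinary weights.

\emph{Case 1: $s\le\delta n^{-\gamma}$.} The tiny weights fill a volume of at most
\[
\frac{(\delta n^{-\gamma})^N}{N!}\le e^{\eps n}\Big(\frac{\delta n^{-\gamma}}{\eps n}\Big)^N.
\]

\emph{Case 2: $t\le\frac23s$.} Let $j$ be maximal such that the $j$ largest tiny weights sum to at most $t-\sigma$. That sum is at least $js/N$, so $j\le\frac23N$. Fix these $j$ players and their weights. By Remark~\ref{rem:hered}, the other $N-j$ tiny weights, divided by $\tau$, lie in one cell whose threshold belongs to $[n^{1/3},n^{1/3}+1)$. They also lie in $[0,1)$, where $e^{-x}\ge1/e$. By Theorem~\ref{thm:cell} with $\theta=0$, they fill a volume of at most $e^{\eps n}e^Nn^{-N/9}$. Summing over the at most $2^N$ sets of fixed players, we find that the tiny weights fill a volume of at most $e^{\eps n}(2en^{-1/9}\tau)^N$.

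Since $\gamma<1/9$ and $\varphi\le2$, in these two cases the integral over the tiny weights in (\ref{eq:tilt}) is at most $2e^{\eps n}(\eps\delta/n)^N$ for large $n$. The ordinary weights lie in one cell, and $2n\tau=\xi$ for $R=2\delta n$. By (\ref{eq:cell}), the integral over them is at most $e^{\eps n}(M/(4\delta n^2))^{n-1-N}$. Summing over the sets of tiny players, Cases 1 and 2 contribute at most
\[
e^{2\eps n+o(n)}\Big(e\eps\delta+\frac{eM}{4\delta n}\Big)^n.
\]

\emph{Case 3: $s>\delta n^{-\gamma}$ and $t>\frac23s$.} Then $\sigma=o(s)$, $s<\frac32\delta$, and no number $\delta-w(S)$ lies in $J:=[\sigma,\frac23s]$. Starting from $\delta$ and subtracting ordinary weights smaller than $|J|$ one at a time, we can never cross $J$. Hence
\begin{equation}\label{eq:nocross}
\text{the ordinary weights smaller than $|J|$ sum to less than }\delta-\tfrac23s.
\end{equation}
As $|J|>s/2$, there are at most $\delta/\tau+2/s\le2n^{1-\gamma}$ ordinary players. Moreover, $s<0.8\,\delta$. Otherwise $|J|>\delta/2$, and by (\ref{eq:nocross}) the retained light players would weigh less than $\delta+s/3<\frac32\delta$. The contribution of this case to (\ref{eq:drop}) is therefore at most
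\[
2\,n!\,(1.1)^n\sum_{n-1-2n^{1-\gamma}\le N<n}\binom{n-1}{N}\frac{(0.8\,\delta)^N}{N!}\le e^{o(n)}(0.88\,\delta)^n,
\]
which completes the proof of (\ref{eq:bulkB}).
\end{proof}

For smaller $L$ we condition on the heavy players. Let $n^{-2/3}\le\delta\le\frac12$. If $L<\frac32\delta$, their number $h$ satisfies $1\le h<2/\delta$. Put $N:=n-h$. At a point where the weights of $h$ given players sum to $1-L$, their joint density is
\begin{equation}\label{eq:density}
\frac{(n-1)!}{(N-1)!}L^{N-1}\le n^hL^{N-1},
\end{equation}
and conditionally on these weights the others are uniform on $L\Delta_N$. Summing over the sets of heavy players, we get
\begin{equation}\label{eq:smallL}
\Pr(L<\kappa\delta)\le e^{O(\delta^{-1}\ln n)}(\kappa\delta)^n\qquad\text{for }0.9\le\kappa\le1.5.
\end{equation}
Together with Proposition~\ref{prop:bulk} for $\theta=0$, this yields:

\begin{corollary}\label{cor:weak}
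For every $\eps>0$ there is $r_0$ such that, for large $n$ and $r_0/n\le\delta\le\frac12$,
\[
p_n(\delta)\le e^{\eps n}\max\Big\{\frac e{4\delta n},\ \frac32\delta\Big\}^n.
\]
\end{corollary}

\subsection{Small thresholds}

We also need a cruder bound that remains valid for thresholds much closer to zero.

\begin{lemma}\label{lem:small}
There is $c>0$ such that, for large $N$ and $\frac14N^{-1.4}\le t\le\frac12$, we have $p_N(t)\le\exp(-cN^{0.6})$. If in addition $t\le\frac13$, then $p_N(t)\le(1-t)^N\exp(-cN^{0.6})$.
\end{lemma}

\begin{proof}
Take $\eps=0.01$ and $r_0\ge2$ in Corollary~\ref{cor:weak}. For $t\ge r_0/N$ it gives $p_N(t)\le(\frac34e^\eps)^N$, and if also $t\le\frac13$, it gives $p_N(t)\le(\frac12e^\eps)^N\le(\frac34e^\eps)^N(1-t)^N$.

Now let $z:=tN<r_0$. Then $(1-t)^N$ is bounded away from zero, so only the first assertion needs proof. Discarding the largest player as in (\ref{eq:drop}) and scaling by $N$, we bound $p_N(t)$ by $N!\,e^NN^{1-N}=O(N^{3/2})$ times the probability that $N-1$ independent variables $X_i\sim\operatorname{Exp}(1)$ lie in a given cell with threshold $z$.

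We use the creation sequence of a threshold graph, as in \citet{ReillyScheinerman}. The cell determines the isomorphism type of the graph whose vertices are the $\ell$ indices with $X_i<z$, and whose edges are the pairs with $X_i+X_j\le z$. Order the vertices by increasing $|X_i-z/2|$. The last one is adjacent to all others if it lies below $z/2$, and isolated otherwise. A graph with at least two vertices cannot have vertices of both kinds. Deleting the vertices one by one, we see that the isomorphism type determines the signs of $X_i-z/2$ for all vertices but the first.

Conditionally on the vertex set and on the values $|X_i-z/2|$, the signs are independent, and each takes either value with probability at most $\rho:=1/(1+e^{-r_0})$. Hence the cell has probability at most
\[
\EE\big(\rho^{\ell-1}\big)\le2\big(1-(1-\rho)(1-e^{-z})\big)^{N-1}\le2e^{-czN},
\]
and $zN\ge\frac14N^{0.6}$.
\end{proof}

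\section{Comparison with Oligarchies}\label{sec:compare}

Exponential estimates cannot separate an oligarchy from the games adjacent to it. This is done by the next proposition.

\begin{proposition}\label{prop:near}
Uniformly over $1/(2\sqrt n)\le\delta<\frac12$ and over all classes $\chi$ that are not oligarchies, $\Pr(\chi,\ L<\frac32\delta)=o(O^*)$.
\end{proposition}

\begin{proof}
Put $\eta:=n^{-1.4}$. By (\ref{eq:smallL}) and (\ref{eq:Ostar}), we may disregard $L<0.9\,\delta$. Fix the set of $h\le4\sqrt n$ heavy players and their weights, and put $N=n-h$.

If $(1+\eta)\delta<L<\frac32\delta$, then $1-\delta/L\in[\eta/2,\frac13]$. By Remark~\ref{rem:hered} and Lemma~\ref{lem:small}, the conditional probability that the other players are light and $\chi$ occurs is at most
\[
p_N(\delta/L)=p_N(1-\delta/L)\le(\delta/L)^N\exp(-cN^{0.6}).
\]
If $0.9\,\delta\le L\le(1+\eta)\delta$ and some heavy player has weight $w_j\le(1-\eta)\delta$, then $t:=(\delta-w_j)/L\in[\eta/2,\frac59]$. The same conditional probability is now at most $p_N(t)=p_N(1-t)\le\exp(-cN^{0.6})$, and $L^N\le2\delta^N$. By (\ref{eq:density}), these two situations contribute at most
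\[
\delta^n\exp\big(O(\sqrt n\ln n)-cn^{0.6}\big)=o(O^*).
\]

There remain the events $F_h$ that $0.9\,\delta\le L\le(1+\eta)\delta$ and that there are exactly $h$ heavy players, all weighing more than $(1-\eta)\delta$. On $F_h$ the $N-1$ smallest weights sum to at most $(1-1/n)L<\delta$, while the $N+1$ smallest sum to more than $\delta$. Since $\chi$ determines the largest size of a set of weight at most $\delta$, it meets $F_h$ for at most two values of $h$.

Fix such an $h$ and put $b:=1-h\delta$. As $F_h$ is nonempty and $h\delta\eta\le2\eta=o(\delta)$, we have $b\ge0.8\,\delta$. Consider the event that some $h$ players weigh more than $(1-\eta)\delta$ each and the others weigh at most $(1+\eta)\delta$ together. By Proposition~\ref{prop:olig}, its probability is at most
\[
O_h':=\binom nhV_h\big((1+\eta)\delta,\ b+h\delta\eta\big).
\]
It contains both $F_h$ and the class of $h$--member oligarchies, and the latter is disjoint from $\chi$. Thus $\Pr(\chi\cap F_h)\le O_h'-O_h$.

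If $h\delta\le n^{0.3}b$, then monotonicity and homogeneity of $V_h$ give $O_h'\le(1+n^{-1.1})^nO_h$, so $O_h'-O_h=o(O^*)$.

If $h\delta>n^{0.3}b$, then $h>0.8\,n^{0.3}$, and we compare with $O_{h-1}$. Increase the second argument of $V_h$ to $(1+\eta)\delta+b-\delta/2$. Since $b-\delta/2\ge0.3\,\delta$ and $h\le4\sqrt n$, the last term in (\ref{eq:V}) is the largest, so
\[
O_h'\le2h\binom nh\binom{n-1}{h-1}\Big(b-\frac\delta2\Big)^{h-1}\delta^{n-h}.
\]
On the other hand,
\[
O_{h-1}\ge\binom n{h-1}\binom{n-1}{h-2}b^{h-2}\delta^{n-h+1}.
\]
Therefore $O_h'/O_{h-1}\le n^{O(1)}(1-\delta/(2b))^{h-1}\le n^{O(1)}\exp(-n^{0.3}/4)\to0$, as desired.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Passing to subsequences, we may assume that $\delta$ stays on one side of each of $n^{-2/3}$, $1/(2\sqrt n)$, and $1/\sqrt n$.

(i) The lower bound follows from (\ref{eq:Ostar}) and, when $\delta\le1/\sqrt n$, from Proposition~\ref{prop:lower}. If $\delta\le1/(2\sqrt n)$, then $\frac32\delta\le0.56\cdot e/(4\delta n)$, and the upper bound is Corollary~\ref{cor:weak}. Otherwise, by (\ref{eq:bulkB}) and Proposition~\ref{prop:near}, every class that is not an oligarchy satisfies
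\begin{equation}\label{eq:final}
\Pr(\chi)\le o(O^*)+e^{o(n)}\max\Big\{\frac e{4\delta n},\ 0.9\,\delta\Big\}^n,
\end{equation}
and $O^*=e^{o(n)}\delta^n$ by (\ref{eq:Ostar}).

(ii) The maximum in (\ref{eq:final}) is now at most $(1-c)\delta$, while $O^*\ge\delta^n$.

(iii) If $\delta\ge n^{-2/3}$, then $O^*=e^{o(n)}\delta^n$ and $\delta\le(1-c)\,e/(4\delta n)$. If $\delta\le n^{-2/3}$, then (\ref{eq:Ostar}) gives $O^*\le e^{o(n)}n^{-n/2}$, while $e/(4\delta n)\ge\frac12n^{-1/3}$. In both cases the assertion follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By Theorem~\ref{thm:main}(i), $\Pr(\chi_n)=e^{o(n)}(e/(4\delta n))^n$. When $\delta\ge n^{-2/3}$, the part of $\chi_n$ on which $L<\frac32\delta$ is exponentially smaller. For $\delta\le1/(2\sqrt n)$ this follows from (\ref{eq:smallL}), and for larger $\delta$ from Proposition~\ref{prop:near} and Theorem~\ref{thm:main}(iii).

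Fix $\psi$ and $\beta>0$, and let $B$ be the event that $\frac1n\sum_i\psi(2nW_i)\ge\bar\psi+\beta$. Since $1+\theta\psi\ge(1+\theta)^\psi$, on $B$ we have $\Psi\ge(1+\theta)^{n(\bar\psi+\beta)}$. By Proposition~\ref{prop:bulk} and Markov's inequality,
\[
\Pr(B\mid\chi_n)\le e^{o(n)}\big(M(1+\theta)^{-\bar\psi-\beta}\big)^n+o(1).
\]
By Lemma~\ref{lem:M} the base is at most $1-\beta\theta+O(\theta^2)$, which is less than one for a small fixed $\theta>0$. Applying the same argument to $1-\psi$, we get $\frac1n\sum_i\psi(2nW_i)\to\bar\psi$ in conditional probability. Thus the numbers $2nW_i$ have limiting density $xe^{-x}$, which is the assertion.
\end{proof}

\section{Concluding remarks}

For $\delta n\to\infty$, the largest probability of a class is governed by two competing mechanisms. An oligarchy squeezes almost all players into a total weight of $\delta$, at the cost of a factor $\delta$ per player. A game with integer weights keeps every player close to a lattice, at the cost of a factor that can be brought arbitrarily close to $e/(4\delta n)$. No other game does better on the exponential scale, and the two costs are equal at $q=1-\sqrt e/(2\sqrt n)$. Since even the most probable class is exponentially rare, these results describe the mode of the distribution, and not a typical game.

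Several questions remain open. We have not identified the most probable class exactly when $\limsup\delta\sqrt n\le\sqrt e/2$, and our rate formula does not cover bounded $\delta n$. The proofs give no practical value of $n$ from which Corollary~\ref{cor:fixed} applies. It would also be interesting to locate the transition for other Dirichlet distributions of weights.

\section*{Appendix. Proof of Theorem \ref{thm:cell}}

The proof has three steps. We bound the measure of a set whose sums, with repetitions allowed, miss $R$. We then bound the measure of the vectors whose subset sums leave a short gap below $R$. Finally, we pass from gaps to cells. For $E\subset(0,\infty)$, let $T(E)$ be the set of all nonempty finite sums of elements of $E$, with repetitions allowed.

\subsection*{A weighted postage stamp inequality}

\begin{lemma}\label{lem:stamp}
As $R\to\infty$, uniformly over open sets $E\subset(0,3\ln R)$ with $R\notin T(E)$,
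\[
\int_E\varphi\le\frac{M+o(1)}R.
\]
\end{lemma}

\begin{proof}
Put $H:=3\ln R$. By inner approximation we may assume that $E$ is a nonempty finite union of intervals. Among the unions of at most that many open intervals in $(0,H)$ with $R\notin T(E)$, take one that maximizes $\int_E\varphi$. It exists because the condition $R\notin T(E)$ is preserved under limits of endpoints. If two components touch, we fill in the common endpoint. This is harmless, as a representation of $R$ has at least two summands and can be perturbed to avoid that point. Thus $E=\bigcup_{i=1}^p(a_i,b_i)$ with $0<a_1<b_1<a_2<\dots<b_p\le H$. Put $a_0=b_0=0$.

For nonzero $\mathbf{h}\in\mathbb{Z}_{\ge0}^p$, the sums with $h_i$ summands from the $i$--th interval fill $(\mathbf{h}\cdot\mathbf{a},\mathbf{h}\cdot\mathbf{b})$. So the condition $R\notin T(E)$ reads
\begin{equation}\label{eq:adm}
\mathbf{h}\cdot\mathbf{a}<R\quad\Longrightarrow\quad\mathbf{h}\cdot\mathbf{b}\le R.
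\end{equation}
Taking $\lceil R/a_i\rceil-1$ summands from the $i$--th interval, we get $b_i-a_i\le2H^2/R$.

Call $\mathbf{h}$ \emph{tight} if $\mathbf{h}\cdot\mathbf{a}=R$; there are finitely many tight vectors. If $\mathbf{v}\in\RR^p$ satisfies $\mathbf{h}\cdot\mathbf{v}\ge0$ for all tight $\mathbf{h}$, then (\ref{eq:adm}) survives a small displacement of $\mathbf{a}$ in the direction $\mathbf{v}$, and maximality gives $\sum_i\varphi(a_i)v_i\ge0$. By Farkas' lemma there are $\mu_{\mathbf{h}}\ge0$, indexed by the tight vectors, with $\varphi(a_i)=\sum_{\mathbf{h}}\mu_{\mathbf{h}}h_i$ for all $i$. Writing $\omega(\mathbf{h}):=\mathbf{h}\cdot(\mathbf{b}-\mathbf{a})$, we obtain
\begin{equation}\label{eq:dual}
R\sum_i\varphi(a_i)(b_i-a_i)=R\sum_{\mathbf{h}}\mu_{\mathbf{h}}\omega(\mathbf{h})=\sum_ia_i\sum_{\mathbf{h}}\mu_{\mathbf{h}}h_i\,\omega(\mathbf{h}).
\end{equation}

We bound $\omega(\mathbf{h})$ for tight $\mathbf{h}$ by two exchanges. First, if $h_i>0$, replace one summand $a_i$ by $a_{i-1}$. Then (\ref{eq:adm}) gives $\omega(\mathbf{h})\le b_i-b_{i-1}$. So far we have followed the argument in \citet{LenstraPomerance}.

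For the second exchange, put $u_0:=R^{-1/4}$, and let $u=a_k-a_j$ be the least difference of two of the points $a_0,\dots,a_p$ that is at least $u_0$. (If there is none, put $u:=\infty$ and skip this paragraph.) With $J:=\lceil a_k/u\rceil$, the numbers
\[
Ja_j+lu+l'a_k,\qquad0\le l\le J,\quad l'\ge0,
\]
are of the form $\mathbf{h}''\cdot\mathbf{a}$ with $\mathbf{h}''\in\mathbb{Z}_{\ge0}^p$. They meet every interval $[y-u,y)$ with $y>Ja_j$, and $Ja_j\le2H^2R^{1/4}<\sqrt R$. Collect summands of $\mathbf{h}$ in order of increasing ratio $b_i/a_i$ until their sum $y=\mathbf{h}'\cdot\mathbf{a}$ first exceeds $\sqrt R$. Then $\omega(\mathbf{h}')\le(y/R)\,\omega(\mathbf{h})$ and $y\le\sqrt R+H$. Choose $\mathbf{h}''$ with $\mathbf{h}''\cdot\mathbf{a}\in[y-u,y)$. Applying (\ref{eq:adm}) to $\mathbf{h}-\mathbf{h}'+\mathbf{h}''$ gives $\omega(\mathbf{h})-\omega(\mathbf{h}')\le u$, so that $\omega(\mathbf{h})\le(1+o(1))u$.

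Insert both bounds into (\ref{eq:dual}). Since $\ln\varphi$ is Lipschitz and $b_i-a_i=o(1)$,
\[
R\int_E\varphi\le(1+o(1))\,\Sigma,\qquad\Sigma:=\sum_{i=1}^pf(a_i)\ell_i,\qquad\ell_i:=\min(b_i-b_{i-1},u).
\]
It remains to show that $\Sigma\le M+o(1)$. Note that $f$ is bounded and Lipschitz.

If $u=\infty$, then $b_p\le2u_0$ and $\Sigma=o(1)$. If $u\le R^{-1/8}$, the intervals $(b_i-\ell_i,b_i)$ are disjoint and lie within distance $u$ of the respective $a_i$, so $\Sigma\le\int f+O(Hu)\le M+o(1)$.

Otherwise $u_0=o(u)$, and the points $a_0,\dots,a_p$ fall into clusters of diameter less than $u_0$ at mutual distances at least $u$. The cluster of $a_0$ contributes $O(u_0)$ to $\Sigma$. In any other cluster the $\ell_i$ sum to at most $u+2u_0$. The least points $t_1<t_2<\cdots$ of those clusters satisfy $t_1\ge u$ and $t_{j+1}-t_j\ge u$, and there are at most $H/u$ of them. Hence $\Sigma\le(u+2u_0)\sum_jf(t_j)+O(Hu_0)\le M+o(1)$.
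\end{proof}

\subsection*{Gaps in subset sums}

Put $g:=n^{-5}$. Let $\Gamma_N$ be the integral of $\prod_i\varphi(x_i)$ over those $\mathbf{x}\in[\xi,\infty)^N$ that have no subset sum in $(R-g,R)$.

\begin{lemma}\label{lem:gap}
For $0<\eps\le\frac1{10}$ there is $R_0$ such that $\Gamma_N\le e^{12\eps n}(M/R)^N$ for all large $n$, all $N\le n$, and $R_0\le R\le n$.
\end{lemma}

\begin{proof}
Constants may depend on $\eps$. Put
\[
H:=2\ln R,\qquad K:=n^{\gamma/4},\qquad\eta:=\frac{\xi}{2RK^3}=\frac12n^{\gamma/4-1},
\]
and $s_j:=2\eps^jR$ for $0\le j\le J:=560$, so that $K^J=n^7$. Let $A\subset(0,\infty)$ be a finite union of open intervals containing $(0,g/2)$. Write $\alpha_j:=|A\cap(0,s_j)|$, so that $g/2\le\alpha_j\le2R$. Define the open set
\[
E(A):=\Big\{x\in(\xi,H):\ \big|\big((A+x)\setminus A\big)\cap(0,s_j)\big|<\eta\alpha_j\ \text{ for all }j\le J\Big\},
\]
and call $A$ \emph{rich} if $\int_{E(A)}\varphi>(1+10\eps)M/R$.

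\emph{Step 1: sums of elements of $E(A)$.} Let $A$ be rich, and put $E:=E(A)$ and $T:=T(E)$. If $R_0$ is large, then
\begin{equation}\label{eq:T}
T\supset[(1-4\eps)R,R],\qquad|T\cap(0,s)|\ge cR/H^2\quad\text{for }s\ge\eps^JR.
\end{equation}
The inclusion follows by applying Lemma~\ref{lem:stamp} to each point of that interval.

For the inequality, pick $m\in E$. Since $|E|\ge1/(2R)$ and $E$ is covered by at most $2H/m$ intervals of length $m$, its image in the circle $\RR/m\mathbb{Z}$ has normalized measure at least $1/(4RH)$. By the theorem of \citet{Raikov}, the sum of two nonempty open subsets of a circle, of normalized measures $\mu$ and $\mu'$, has measure at least $\min(1,\mu+\mu')$. Adding $\lfloor s/(2H)\rfloor$ copies of $E$, we see that the image of $T\cap(0,s/2)$ has measure at least $c/H^2$. As $T+m\subset T$, the set $T$ occupies at least this fraction of every interval of length $m$ in $(s/2,s)$. This proves (\ref{eq:T}).

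\emph{Step 2: if $A$ and $A'$ are rich, then $R\in A+A'$.} Since $\alpha_0/\alpha_J\le4n^6<K^J$, there is a least $j<J$ with $\alpha_j\le K\alpha_{j+1}$. Put $T':=T\cap(0,s_j-s_{j+1})$. The function $x\mapsto|((A+x)\setminus A)\cap(0,s_j)|$ is subadditive on $(0,\infty)$, because
\[
(A+x+y)\setminus A\subset\big(((A+x)\setminus A)+y\big)\cup\big((A+y)\setminus A\big).
\]
Each $t\in T'$ is a sum of at most $2R/\xi$ elements of $E$. Hence the set of $z\in A\cap(0,s_{j+1})$ with $z+t\notin A$ has measure at most $K^{-3}\alpha_j\le K^{-2}\alpha_{j+1}$. By Fubini's theorem there is $z\in(0,s_{j+1})$ with
\begin{equation}\label{eq:z}
|(z+T')\setminus A|\le K^{-2}|T'|.
\end{equation}
In particular, $\alpha_j\ge|T'|/2\ge cR/H^2$. If $j\ge1$, minimality of $j$ would give $\alpha_{j-1}>cKR/H^2>2R$, which is impossible. So $j=0$ and $z<2\eps R$, and (\ref{eq:T}) and (\ref{eq:z}) yield
\[
|A\cap(0,2\eps R)|\ge\frac{cR}{KH^2},\qquad\big|\big((1-2\eps)R,R\big)\setminus A\big|\le\frac{2R}{K^2}.
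\]
The same holds for $A'$. For large $n$ the first of these bounds exceeds the second, so $R-A'$ meets $A$.

\emph{Step 3: exposing the coordinates.} Divide the coordinates into $k:=\lceil\ln^2n\rceil$ groups of size at most $\lceil n/k\rceil$. For a group $x_1,\dots,x_B$, define
\[
A_0:=(0,g/2),\qquad A_i:=A_{i-1}\cup(A_{i-1}+x_i).
\]
Thus $A_i$ is the set of subset sums of $x_1,\dots,x_i$ plus the interval $(0,g/2)$. If two different groups produce rich sets, Step 2 gives a subset sum in $(R-g,R)$. So in the domain defining $\Gamma_N$, at most one group ever produces a rich set.

Call $i$ a \emph{growth step} if $x_i\in(\xi,H)\setminus E(A_{i-1})$. Such a step multiplies some $\alpha_j$ by at least $1+\eta$, so a group has at most $D=O(\eta^{-1}\ln n)$ of them. At any other step $x_i\in E(A_{i-1})\cup[H,\infty)$. This set depends only on the earlier coordinates, and if $A_{i-1}$ is not rich, the integral of $\varphi$ over it is at most $\lambda:=(1+11\eps)M/R$. An unrestricted coordinate contributes at most $2\le2n\lambda$.

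Summing over the exceptional group and over the positions of the growth steps in the other groups, we get
\[
\Gamma_N\le k\,(2n)^{\lceil n/k\rceil}\,\big(2n(n+1)\big)^{kD}\lambda^N=e^{o(n)}\lambda^N,
\]
which proves the lemma.
\end{proof}

\subsection*{From gaps to cells}

It suffices to prove Theorem~\ref{thm:cell} with $O(\eps)$ in place of $\eps$. For $\mathbf{x}\in\mathcal{C}\cap[\xi,\infty)^N$, choose a maximal set $U$ of coordinates that has no subset sum in $(R-g,R)$, and let $j$ be the number of the remaining coordinates. For given $j$ there are at most $n^{2j}$ choices of $U$ and of the ranks in $\mathbf{x}$ of the coordinates outside $U$. Fix such a choice, and fix the values of the coordinates in $U$. The ranks of all coordinates are now known. Hence, for each $i\notin U$, the type of $\mathcal{C}$ determines the family
\[
\mathcal{S}_i:=\{S\subset U:\ x(S)+x_i\le R\},
\]
and with it the number $y_i:=R-\max_{S\in\mathcal{S}_i}x(S)$. Clearly $x_i\le y_i$. By maximality of $U$, some $S\subset U$ has $x(S)+x_i\in(R-g,R)$, and so $x_i>y_i-g$.

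Each coordinate outside $U$ is thus confined to a known interval of length $g$. By Lemma~\ref{lem:gap}, the integral in (\ref{eq:cell}) is at most
\[
\sum_{j=0}^N(2gn^2)^j\,\Gamma_{N-j}\le e^{12\eps n}\Big(\frac MR\Big)^N\sum_{j\ge0}(2n^{-2})^j\le2e^{12\eps n}\Big(\frac MR\Big)^N.
\]

Finally, if $R\le2n^{1/3}$, then $2\xi\le\eps/R$ for large $n$. Split $\mathcal{C}$ according to the set of coordinates smaller than $\xi$. By Remark~\ref{rem:hered}, the other coordinates lie in a single cell with threshold $R$. The integral over the whole of $\mathcal{C}$ is therefore at most
\[
2e^{12\eps n}\Big(2\xi+\frac MR\Big)^N\le2e^{13\eps n}\Big(\frac MR\Big)^N,
\]
as desired.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}

\bibitem[Barth\'el\'emy et~al.(2013)]{Barthelemy}
Barth\'el\'emy, F., Lepelley, D., Martin, M., 2013. On the likelihood of dummy players in weighted majority games. Social Choice and Welfare 41, 263--279.

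\bibitem[Berend and Harmse(1993)]{BerendHarmse}
Berend, D., Harmse, J.E., 1993. Expert rule versus majority rule under partial information. Theory and Decision 35, 179--197.

\bibitem[Berend and Sapir(2003)]{BerendSapir}
Berend, D., Sapir, L., 2003. Between the expert and majority rules. Advances in Applied Probability 35, 941--960.

\bibitem[Boratyn et~al.(2019)]{Boratyn}
Boratyn, D., Kirsch, W., S\l omczy\'nski, W., Stolicki, D., \.Zyczkowski, K., 2019. Average weights and power in weighted voting games. arXiv:1905.04261.

\bibitem[Erd\H{o}s and Heilbronn(1964)]{ErdosHeilbronn}
Erd\H{o}s, P., Heilbronn, H., 1964. On the addition of residue classes mod $p$. Acta Arithmetica 9, 149--159.

\bibitem[Filmus et~al.(2016)]{Filmus}
Filmus, Y., Oren, J., Soundararajan, K., 2016. Shapley values in weighted voting games with random weights. arXiv:1601.06223.

\bibitem[Kurz(2018)]{Kurz}
Kurz, S., 2018. Bounds for the diameter of the weight polytope. arXiv:1808.03165.

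\bibitem[Lenstra and Pomerance(2019)]{LenstraPomerance}
Lenstra, H.W., Jr., Pomerance, C., 2019. Primality testing with Gaussian periods. Journal of the European Mathematical Society 21, 1229--1269.

\bibitem[Lev(2006)]{Lev}
Lev, V.F., 2006. The continuous postage stamp problem. Journal of the London Mathematical Society 73, 625--638.

\bibitem[Lueker(1998)]{Lueker}
Lueker, G.S., 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures \& Algorithms 12, 51--62.

\bibitem[Mason and Parsley(2016)]{MasonParsley}
Mason, S., Parsley, J., 2016. A geometric and combinatorial view of weighted voting. arXiv:1109.1082.

\bibitem[Matom\"aki and Shao(2015)]{MatomakiShao}
Matom\"aki, K., Shao, X., 2015. When the sieve works II. arXiv:1509.02371.

\bibitem[Nitzan and Paroush(1982)]{NitzanParoush}
Nitzan, S., Paroush, J., 1982. Optimal decision rules in uncertain dichotomous choice situations. International Economic Review 23, 289--297.

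\bibitem[Raikov(1939)]{Raikov}
Raikov, D.A., 1939. On the addition of point-sets in the sense of Schnirelmann. Matematicheskii Sbornik 5(47), 425--440.

\bibitem[Reilly and Scheinerman(2009)]{ReillyScheinerman}
Reilly, E.P., Scheinerman, E.R., 2009. Random threshold graphs. Electronic Journal of Combinatorics 16, R130.

\bibitem[Sapir(1998)]{Sapir}
Sapir, L., 1998. The optimality of the expert and majority rules under exponentially distributed competence. Theory and Decision 45, 19--36.

\end{thebibliography}

\end{document}
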